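# Repair at Every Depth: Exact Feasibility and Tight Complexity for Generative Recommendation

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether beam search returns a new item depends on where the other new items sit in the identifier tree. Zhao et al. (2026) determined which numbers of new items allow a target to be recovered, provided that all catalogs share the beam until two tokens before the end. Their decision procedure may enumerate exponentially many beam states. We remove the proviso and, for autoregressive scores, the enumeration. For any identifier length $L$ and beam width $W$, each beam trajectory has an explicit interval of feasible counts. The union of these intervals has no gap above $1+(L-1)(W-1)$. If at most $N$ prefixes per depth are at least as probable as the target, we compute all feasible counts, and a repair with the fewest replacements over all trajectories, in time $N^{\min\{W,\,2L-2\}}$ times a polynomial. Repair is thus polynomial for every fixed identifier length. In general it is NP-complete, and lowering the coefficient of either $W$ or $L$ in the exponent would give an exponential speed-up for CNF satisfiability. Our algorithms use $O(L/P(y))$ model calls for a target of probability $P(y)$, which is optimal in the worst case.

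## 1 Introduction

A generative recommender decodes item identifiers with a beam search restricted to the catalog (Rajput et al., 2023). Adding items changes which prefixes compete, so it can change the beam at every depth. Suppose the model and the old identifiers must stay as they are. Which placements of the new items bring a given target into the output, and how hard is it to find one?

Zhao et al. (2026) answer the first question when every catalog has the same beam at depth $L-2$. For each possible next beam, their main theorem gives the exact interval of new-item counts that recover the target. With $q$ critical prefixes there can be $2^q$ such beams, and their minimum-replacement repair treats one beam at a time. The shared beam is a real restriction: the premise fails on 121 of the 368 Tools queries in their Appendix D.5. They list repair beyond late branching as a next step.

Earlier branching brings a new difficulty. A new item can help the target by pushing a strong old competitor out of the beam. Its own prefixes then remain in the search, where they may displace the target or another helper. Choices at different depths therefore interact.

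We first show that the interval description survives this interaction. Theorem 1 holds at every depth, for the same class of scorers, with no shared beam. It also gives the sharp bound on how many new items a repair can need.

For autoregressive scorers we then avoid listing beam states. One threshold per depth turns beam search into a static system of counting constraints, which a single pass over the tree solves (Theorem 2). This gives a polynomial algorithm for each fixed $L$, and for every $L$ under the premise of Zhao et al.

Finally, the running time has the right exponent. The algorithm pays about $N^L$ for thresholds and another $N^L$ for counters. Theorem 3 encodes half the variables of a CNF formula in each, so both factors are needed unless satisfiability has a faster algorithm.

## 2 Problem Formulation

Identifiers are the leaves of $\mathcal Z=\Sigma_1\times\cdots\times\Sigma_L$, where $L\ge2$. A prefix of length $d$ has depth $d$, and every prefix counts as a prefix of itself. Let $D(u)$ be the set of leaves below $u$.

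The old items occupy $O\subseteq\mathcal Z$, and all other leaves are *new*. A *catalog* is a set $A$ with $O\subseteq A\subseteq\mathcal Z$. A prefix $u$ is *occupied* if $D(u)$ meets $A$, and *old* if $D(u)$ meets $O$. Write $A_d$ for the occupied prefixes of depth $d$.

**Beam search and repair.** Let $S_0$ contain only the root, and let $E_d$ be the set of children of $S_{d-1}$. The scorer orders $E_d$ totally, best first. The occupied members of $E_d$ are the *candidates*. For $d<L$, the beam $S_d$ consists of the first $W$ candidates, or all of them if there are fewer. The output consists of the first $K\le W$ candidates in $E_L$.

A *repair* for a new leaf $y$ is a catalog whose output contains $y$. Its *count* is $|A\setminus O|$, and $\mathcal M(y)$ denotes the set of counts of repairs. A repair becomes an assignment by giving $y$ to the target item and the other new leaves to the other new items.

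**Scoring models.** A *complete-state* scorer may base the order of $E_d$ on all of $S_0,\dots,S_{d-1}$, but on nothing else about the catalog. This is the model of Zhao et al.

An *autoregressive* scorer orders prefixes by probability and breaks ties lexicographically. Here $P(\text{root})=1$ and
$$P(ua)=P(u)\,p(a\mid u),\qquad p(a\mid u)>0,\qquad \sum_{a\in\Sigma_d}p(a\mid u)\le1 .$$
The sum may be below one because, as in Zhao et al., the softmax covers the whole vocabulary and is not renormalized after masking. All comparisons are exact.

## 3 Exact Feasibility at Every Depth

### 3.1 Trajectories and their catalogs

A *trajectory* is a sequence $S=(S_1,\dots,S_{L-1})$ with $S_d\subseteq E_d$ and $1\le|S_d|\le W$. Its prefixes are called *selected*.

If $|S_d|=W$, let $F_d$ contain the unselected members of $E_d$ that precede the last member of $S_d$. Otherwise let $F_d=E_d\setminus S_d$. Put
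$$Z_S=\mathcal Z\setminus\bigcup_{d<L}\ \bigcup_{f\in F_d}D(f).$$

A *tip* is a selected prefix with no selected child. Tips can occur at any depth, and every member of $S_{L-1}$ is one. Each tip $u$ that is not old has the *support group* $D(u)\cap Z_S$. Call $S$ *valid* if $O\subseteq Z_S$ and no support group is empty. Let $r_S$ be the number of support groups and $C_S=|Z_S\setminus O|$.

For a new leaf $y\in E_L$, define:

- $R_S(y)$, its rank in $E_L$, starting from one;
- $a_S(y)$, the number of old members of $E_L$ that precede it;
- $g_S(y)$, the number of support groups consisting entirely of members of $E_L$ that precede it;
- $\delta_S(y)$, equal to $0$ if $y$ lies in a support group and $1$ otherwise.

**Theorem 1 (Feasibility without a common prefix).** *Fix any complete-state scorer.*

*(a) A catalog $A$ has trajectory $S$ if and only if $A\subseteq Z_S$ and $A$ meets every support group. Such a catalog exists if and only if $S$ is valid.*

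*(b) Let $S$ be valid and let $y\in E_L$ be new. A repair for $y$ with trajectory $S$ and count $m$ exists if and only if*
$$a_S(y)+g_S(y)<K,\qquad r_S+\delta_S(y)\le m\le C_S-\max\{0,R_S(y)-K\}.\tag{1}$$

*(c) Put $\Lambda=1+(L-1)(W-1)$. If $\mathcal M(y)$ is nonempty, then $\min\mathcal M(y)\le\Lambda$, and $\mathcal M(y)$ contains every integer $m$ with $\Lambda\le m\le\max\mathcal M(y)$.*

Suppose all catalogs share the decoder state at some depth $d_0$. Its prefixes are then old, and the proof can start from that state, using $F_d$ only for $d>d_0$. The case $d_0=L-2$ of (a) and (b) is Theorem 1 of Zhao et al. The counting argument behind (b) is theirs. What allows it at every depth is that only tips need support, and that their groups stay disjoint across depths.

### 3.2 Limits of the interval description

**Proposition 1.** *For every $L\ge2$ and $W\ge1$, some autoregressive instance has $\min\mathcal M(y)=\Lambda$. There is also an autoregressive instance with $\mathcal M(y)=\{1,3\}$.*

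Thus a repair may need $W-1$ helpers at every nonterminal depth. Below $\Lambda$, feasibility at two counts says nothing about the counts between them. Appendix A proves both results of this section.

## 4 Constructive Repair without State Enumeration

For complete-state scorers, exponentially many state evaluations can be necessary (Zhao et al., Theorem 4). From now on the scorer is autoregressive.

### 4.1 The competitive tree

Fix a new leaf $y$ and define the *competitive tree*
$$T=\{u:P(u)\ge P(y)\},\qquad N=\max_{d<L}|T_d|,$$
where $T_d$ is the part of $T$ at depth $d$. This set is closed under taking prefixes, and $T_d$ is an initial segment of the order at depth $d$. Probabilities at one depth sum to at most one, so $N\le1/P(y)$.

**Proposition 2 (Model calls).** *Let one call return $p(\cdot\mid u)$ for one prefix $u$. The tree $T$ and its probabilities can be found with at most $1+(L-1)/P(y)$ calls. For every $L\ge3$, deciding whether a repair exists takes $\Omega(L/P(y))$ calls in the worst case, even for bounded-error randomized algorithms with $W=2$ and $K=1$.*

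The input to our algorithms consists of the alphabet sizes, $T$ with its rational probabilities, $O$, $y$, and the current set $B_0$ of occupied new leaves. It also contains $W$, $K$ and $m$ in unary. Let $n$ be its length.

### 4.2 Thresholds and counting constraints

A *threshold vector* $\tau$ has entries $\tau_d\in\{1,\dots,|T_d|\}$ for $1\le d<L$. A prefix of depth $d$ *passes* if it is among the first $\tau_d$ members of $T_d$. A prefix of depth below $L$ is *open* if all its nonempty prefixes pass. A leaf is open if its parent is open and it precedes $y$. Let $V_d$ be the set of open prefixes of depth $d$. These sets do not depend on the catalog.

**Lemma 1.** *A catalog $A$ containing $y$ is a repair if and only if some threshold vector satisfies:*

1. *the parent of $y$ is open;*
2. *for $1\le d<L$ we have $|A_d\cap V_d|\le W$, with equality whenever $\tau_d<|T_d|$;*
3. *$|A\cap V_L|\le K-1$.*

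There are at most $N^{L-1}$ threshold vectors, however many trajectories there are. For each vector, the conditions can be checked with one counter per depth.

**Theorem 2 (Feasible counts and minimum replacement).** *In time*
$$\min\Bigl\{N^{W},\ \bigl(N\min\{N,W\}\bigr)^{L-1}\Bigr\}\,n^{O(1)}\ \le\ N^{\min\{W,\,2L-2\}}\,n^{O(1)},\tag{2}$$
*one can compute $\mathcal M(y)$, given by its maximum and its elements up to $\Lambda$. If $m\in\mathcal M(y)$, one can also find a repair that minimizes $|A\setminus(O\cup B_0)|$ among all repairs of count $m$. If a beam shared by all catalogs at depth $d_0$ is supplied, the exponent $L-1$ on the left becomes $L-1-d_0$.*

Under the premise of Zhao et al., that exponent is $1$. A polynomial algorithm then replaces the enumeration of $2^q$ states, and it optimizes over all of them. The method also handles several queries that must share an assignment.

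**Corollary 1 (Shared repair).** *Fix $L$ and $J$. Consider $J$ queries, each with a new target item and an autoregressive scorer that does not depend on the assignment. In time polynomial in the alphabet sizes and the input length, one can decide whether a single assignment of $m$ new items recovers all $J$ targets. If so, one can find such an assignment with the fewest leaf replacements.*

The proofs are in Appendix B.

## 5 Matching Lower Bounds

Let REPAIR be the problem of deciding whether $m\in\mathcal M(y)$, with the input of Section 4.1.

**Theorem 3 (Optimality of the exponents).**

*(a) REPAIR is NP-complete, and it is W[2]-hard when parameterized by the beam width.*

*(b) Suppose that, for some $\varepsilon>0$, constant $\gamma$ and function $f$, REPAIR can be solved in time*
$$f(W)\,N^{(1-\varepsilon)W}n^{\gamma}\qquad\text{or}\qquad f(L)\,N^{(2-\varepsilon)L}n^{\gamma}.$$
*Then, for some $\delta>0$, satisfiability of CNF formulas with $\nu$ variables and $\mu$ clauses of arbitrary width can be decided in time $2^{(1-\delta)\nu}(\nu+\mu)^{O(1)}$.*

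*Both parts hold for $K=1$, on instances where no catalog returns a new leaf other than $y$.*

By the last sentence, letting the algorithm choose the target's identifier does not help. Part (b) is an unconditional reduction. It shows that the coefficients $1$ and $2$ in (2) are optimal under the hypothesis of Pătraşcu and Williams (2010) that no such satisfiability algorithm exists. That hypothesis places no bound on clause width.

The depth bound uses each decoding step twice. The position where the beam is cut stores about $\log_2N$ variables. The number of prefixes above that position checks about $\log_2N$ more. Appendix C gives the construction.

## 6 Related Work

**Identifier assignment.** The closest work is Zhao et al. (2026), from which we take the repair problem, the replacement objective and the form of (1). Zhu et al. (2019) assign items to leaves by matching, and Liu et al. (2026) optimize the shape of the decoding trie. Those methods design an index, whereas repair must keep the old identifiers in place.

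**Pruning and exact search.** Wu et al. (2025) analyze the losses caused by constrained decoding and beam search. Yao and Zhu (2026) measure the depth at which top-ranked items are lost. Discarding prefixes that are less probable than a known complete sequence, as $T$ does, is the pruning rule of Stahlberg and Byrne (2019). Pachet and Roy (2026) prove hardness of decoding for succinctly described models. Our hardness holds even when all relevant prefixes are listed.

**Algorithms and reductions.** Our preorder dynamic program follows the left-to-right method of Johnson and Niemi (1983) for tree knapsacks. Helping a target by adding competitors resembles election control (Bartholdi et al., 1992). Testing equality through sums and sums of squares is the idea of Behrend (1946). Abboud et al. (2019) used the resulting average-free sets to reduce satisfiability to Subset Sum, and Doron-Arad et al. (2024) and Bringmann et al. (2026) prove related bounds for packing problems. We combine this test with a separate encoding in the beam thresholds, which doubles the exponent.

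## 7 Discussion and Conclusion

Exact repair does not require late branching. Feasible counts have an explicit description at every depth, and autoregressive repair is polynomial when either the identifier length or the beam width is fixed.

These are worst-case results, and we report no experiments. For four-token identifiers the bound is $(NW)^3$ times a polynomial, which may still be large. Theorem 2 also assumes that a prefix's score does not depend on the rest of the beam, which batched floating-point inference need not guarantee. The best exponent for small fixed $L$ remains open.

## A Feasibility Proofs and Counterexamples

### A.1 Proof of Theorem 1

**Catalog family.** Suppose the first $d-1$ beams of $A$ agree with $S$. Then $E_d$ and its order are those of $S$. The next beam equals $S_d$ exactly when all of $S_d$ and none of $F_d$ is occupied. By induction, $A$ has trajectory $S$ exactly when $A\subseteq Z_S$ and every selected prefix is occupied.

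Every selected prefix is a prefix of a tip, and old tips are always occupied. Given $A\subseteq Z_S$, it therefore suffices, and is necessary, that $A$ meet every support group. Validity is necessary for such a catalog to exist. If $S$ is valid, then $Z_S$ is one. This proves (a).

**Count interval.** No tip is a proper prefix of another, so the support groups are disjoint. They contain only new leaves. Also $E_L\subseteq Z_S$, since all proper prefixes of a member of $E_L$ are selected.

Let $H$ be the set of new members of $E_L$ that precede $y$, and drop the arguments $S$ and $y$. Then $|H|=R-1-a$. By (a), the required repairs correspond to the $m$-element sets $B\subseteq Z_S\setminus O$ that contain $y$, meet every group, and satisfy $|B\cap H|\le K-1-a$.

Such a set has at least $g$ members in $H$, so $a+g<K$. It has at least $r+\delta$ members. It omits at least $|H|-(K-1-a)=R-K$ members of $H$. This gives (1).

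Conversely, assume $a+g<K$. Take $y$ and one leaf from each group that does not contain $y$, choosing outside $H$ whenever possible. This set has $r+\delta$ members, exactly $g$ of them in $H$. Add the remaining members of $Z_S\setminus(O\cup H)$ one at a time. Then add members of $H$ until $\min\{|H|,K-1-a\}$ are present. Every intermediate set gives a repair, and the last has size $C-\max\{0,R-K\}$. This proves (b).

**Union over trajectories.** The number $r+\delta$ is one plus the number of groups not containing $y$. The tips of these groups are not prefixes of $y$, so there are at most $W-1$ of them at each depth $1,\dots,L-1$. Hence $\mathcal M(y)$ is a union of integer intervals whose lower endpoints are at most $\Lambda$. This proves (c). ∎

### A.2 Realizing prescribed orders

**Lemma 2.** *Take a prefix-closed set of* listed *prefixes, with a total order at each depth. Some rational autoregressive scorer induces these orders and makes every unlisted prefix less probable than every listed one.*

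*Proof.* Let $t$ bound the number of listed prefixes and all alphabet sizes. Give the $i$th listed prefix of depth $d\ge1$ probability $(2t-i)(2t)^{-2d}$. The listed children of a listed prefix $u$ of depth $d\ge0$ then have total probability at most $\frac12(2t)^{-2d}\le\frac12P(u)$.

Give every unlisted child of any prefix conditional probability $(2t)^{-2L-1}$. These sum to at most $\frac12$ at each parent. Unlisted prefixes have probability at most $(2t)^{-2L-1}$, while listed ones have at least $(2t)^{-2L}$. ∎

Under this scorer, the survival of listed prefixes depends only on which listed prefixes are occupied.

### A.3 Proof of Proposition 1

**Sharpness.** Let $K=1$ and list the prefixes of $y$. For each $1\le d<L$, list $W$ siblings of the depth-$d$ prefix of $y$. Of these, $W-1$ are *decoys* with no listed children. The last is a *threat*, continued by a listed path to a leaf. Let $O$ consist of these $L-1$ leaves.

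At each depth, put proper descendants of threats first, then the prefix of $y$, then the decoys, then the threat. Apply Lemma 2.

If a threat enters the beam, the first candidate at every later depth descends from a threat, and the output is old. So a catalog containing $y$ is a repair exactly when every threat is pruned. This happens exactly when all $(L-1)(W-1)$ decoys are occupied. Their subtrees are disjoint and contain neither $y$ nor an old leaf, so $\min\mathcal M(y)=\Lambda$.

**A gap.** Let $L=2$ and $W=K=3$, with the following leaf probabilities. Each first token has the sum of its column as its probability.

| First token | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Second token 0 | .155 | .11 | .10 | .09 | .08 |
| Second token 1 | .085 | .11 | .10 | .09 | .08 |

The four leaves under tokens 4 and 5 are old, and $y=(1,1)$. Every other new leaf in a catalog is a terminal candidate that precedes $y$, so $m\le3$.

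For $m=1$, only the two leaves under token 4 precede $y$. For $m=2$, token 4 stays in the beam and $y$ has rank four. For $m=3$, occupying one leaf under each of tokens 2 and 3 removes token 4 and gives $y$ rank three. Hence $\mathcal M(y)=\{1,3\}$. ∎

## B Algorithms and Model Calls

### B.1 Proof of Lemma 1

Write $S'_d=S_d\cap T$, and let $Y_d$ be the set of occupied members of $T_d$ with parent in $S'_{d-1}$. Since $T$ is prefix-closed and $T_d$ is an initial segment, $S'_d$ consists of the first $W$ members of $Y_d$, or all of them if there are fewer.

Suppose $S'_{d-1}=A_{d-1}\cap V_{d-1}$, as holds at the root. Then $A_d\cap V_d$ is the initial segment of $Y_d$ that passes. If condition 2 holds at depth $d$, this segment either has exactly $W$ members or is all of $Y_d$ and has at most $W$. In both cases it equals $S'_d$.

Moreover, some $\tau_d$ satisfies condition 2. Take the position in $T_d$ of the last member of $S'_d$ if $|S'_d|=W$, and take $|T_d|$ otherwise. By induction, every catalog has a threshold vector satisfying condition 2, and every such vector gives $S'_{L-1}=A_{L-1}\cap V_{L-1}$.

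The leaf $y$, all leaves preceding it, and their parents lie in $T$. So condition 1 says that $y$ is a terminal candidate, and condition 3 says that fewer than $K$ terminal candidates precede it. ∎

### B.2 Proof of Theorem 2

By Theorem 1(c), two tasks suffice. The first is to minimize replacements at a given count, which also tests each count up to $\Lambda$. The second is to find the largest count. We solve both in each of the two time bounds.

**The depth bound.** List $T$ in preorder as $u_1,\dots,u_t$. The *reserve* of $u_i$ is the set of leaves whose longest prefix in $T$ is $u_i$. Reserves partition $\mathcal Z$, and the number $b_i$ of new leaves in each is computable in polynomial time.

Describe a catalog by the numbers $k_i\in\{0,\dots,b_i\}$ of new leaves that it takes from the reserves, with $k_i=1$ when $u_i=y$. If reserve $i$ contains $\beta_i$ members of $B_0$, taking those first gives the least replacement cost, $\max\{0,k_i-\beta_i\}$.

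Call $u_i$ *active* if $k_i>0$ or its reserve contains an old leaf. A member of $T$ is occupied exactly when it is a prefix of an active node. Subtrees are intervals in preorder. Hence a prefix of $u_i$ is a prefix of some earlier active node exactly when it is a prefix of the *last* earlier active node.

Fix $\tau$ satisfying condition 1, and choose $k_1,k_2,\dots$ in order. A state records:

- the current index and the index of the last active node;
- the number of new leaves chosen;
- counters $x_1,\dots,x_L$, where $x_d$ counts the open occupied prefixes of depth $d$ found so far, excluding prefixes of $y$.

When $u_i$ is active, add to the counters its open prefixes that are prefixes of neither $y$ nor the last earlier active node. By the previous paragraph, each relevant prefix is counted exactly once.

Discard a state if some $x_d$ exceeds $W-1$, if $x_L>K-1$, or if its count exceeds $m$. Accept at the end if the count is $m$ and $x_d=W-1$ for every $d<L$ with $\tau_d<|T_d|$. Accepting paths are exactly the choices of count $m$ that satisfy Lemma 1 for $\tau$.

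For $d<L$, the counter $x_d$ takes at most $\min\{N,W\}$ values. The acyclic state graph therefore has size $\min\{N,W\}^{L-1}n^{O(1)}$. A cheapest accepting path, over at most $N^{L-1}$ threshold vectors, gives a minimum-replacement repair.

For the largest count, remove the count from the state and allow only $k_i\in\{0,b_i\}$. This loses nothing, because increasing a positive $k_i$ changes no node's activity. Then find a longest accepting path with arc lengths $k_i$.

If the beam at depth $d_0$ is shared, declare its members in $T$ to be the open prefixes at that depth. The induction in B.1 starts there, so thresholds and counters are needed only for $d>d_0$.

**The width bound.** Here we guess the sets $X_d=A_d\cap V_d$ one depth at a time, starting with the root in $X_0$. Each $X_d$ must consist of passing children of $X_{d-1}$, contain the depth-$d$ prefix of $y$, and have the size required by condition 2.

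For $u\in X_{d-1}$ with $d<L$, let $\Omega(u)$ be the set of leaves below the children of $u$ that do not pass. For $u\in X_{L-1}$, let $\Omega(u)=D(u)$. Thus $\Omega(u)$ consists of the leaves whose longest open proper prefix is $u$, and these sets are disjoint.

It follows that $A$ realizes the guessed sets exactly when $A\subseteq\bigcup_u\Omega(u)$ and $A$ meets $\Omega(u)$ for every guessed $u$ with no guessed child. The union contains $O$ exactly when, for every $d<L$, all old passing children of $X_{d-1}$ lie in $X_d$.

Let $\Pi_d\subseteq X_{d-1}$ be the set of parents of $X_d$, and consider paths
$$X_0\to(\Pi_1,\tau_1)\to X_1\to(\Pi_2,\tau_2)\to\cdots\to X_{L-1}.$$
The requirements above are enforced as follows.

- On the arc into $(\Pi_d,\tau_d)$, check that no member of $X_{d-1}\setminus\Pi_d$ has an old passing child. Then choose the number of new leaves in each $\Omega(u)$, one $u\in X_{d-1}$ at a time. Require that $A$ meet $\Omega(u)$ if $u\notin\Pi_d$.
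- On the arc into $X_d$, check the conditions on $X_d$ alone, that its parent set is $\Pi_d$, and that it contains every old passing child of $\Pi_d$.
- After $X_{L-1}$, choose for each of its members $u$ how many new leaves of $D(u)$ precede $y$ and how many follow it. Include $y$ and require each $u$ to be occupied. Use one counter to enforce condition 3.

At each depth, the number of pairs $(X_{d-1},\Pi_d)$ is at most $\sum_{i\le W}\binom Ni2^i\le e^2N^W$. Each pair $(X_d,\tau_d)$ determines its incoming arc. With the running count included, the graph has size $N^Wn^{O(1)}$, and replacement costs are as before.

For the largest count, drop the running count. Take all new leaves of each $\Omega(u)$, except those that precede $y$ below $X_{L-1}$, whose numbers are still chosen using the counter. ∎

### B.3 Proof of Corollary 1

Enumerate the injective placements of the target items on new leaves. There are at most $|\mathcal Z|^J$ of them. For each placement, run the depth algorithm on the union of the $J$ competitive trees, defining reserves relative to this union and forcing all target leaves to be taken. Keep a separate threshold vector and counter vector for each query. Lemma 1 applies to each query separately. For fixed $J$ and $L$, the numbers of placements, thresholds and states are polynomial. ∎

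### B.4 Proof of Proposition 2

**Upper bound.** Calls at the proper prefixes of $y$ give $P(y)$. Then explore $T$ from the root. Only members of $T$ of depth below $L$ are called, and there are at most $1+(L-1)/P(y)$ of them.

**Lower bound.** Let $\Sigma_1=\{0,\dots,k\}$, with binary alphabets afterwards. Token $0$ has probability $2/(k+2)$, and each other first token has probability $1/(k+2)$. Put
$$\theta=1-\tfrac1L,\qquad 2\sigma=1-\tfrac1{2L},\qquad\theta'=1-\tfrac1{4L},\qquad\pi=\frac{\theta^{L-3}}{k+2}.$$
The conditional distribution is $(\theta,1-\theta)$ at depths $1,\dots,L-2$ and uniform at depth $L-1$, with two exceptions. At $v=0^{L-2}$ it is $(1-\sigma,\sigma)$, and at $v1$ it is $(0.9,0.1)$. Let $O=\{v10\}$ and $y=v00$. Then $P(y)=(1-\sigma)\pi=\Theta(1/k)$.

Each prefix of $v$ is first at its depth. At depth $L-1$, we have $P(v0)>\pi$ and $P(v1)=2\sigma\pi$. Every other prefix at that depth has probability at most $\max\{\theta,2/L\}\pi=\theta\pi<2\sigma\pi$. So $v1$ survives in every catalog. Since $\sigma\ge5/12$, we have $P(v10)=1.8\sigma\pi>P(y)$, and no repair exists.

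Now replace $\theta$ by $\theta'$ at a single prefix $i0^j$, where $1\le i\le k$ and $0\le j\le L-3$. Consider the catalog $\{v10,\,y,\,i0^{L-1}\}$. The prefix $i0^{L-2}$ has probability $\theta'\pi>2\sigma\pi$ and displaces $v1$. Its leaf has probability $\theta'\pi/2<P(y)$, so this catalog is a repair.

An algorithm with error at most $1/3$ must, on the original instance, call each of these $k(L-2)$ prefixes with probability at least $1/3$. Its expected number of calls is therefore $\Omega(L/P(y))$. ∎

## C Proof of the Lower Bounds

### C.1 Embedding a gadget in a repair instance

A *gadget* consists of:

- alphabets $\Sigma_1,\dots,\Sigma_L$, with $|\Sigma_d|\ge2$ for $d\ge2$;
- a prefix-closed set $\Gamma$ of prefixes of depth below $L$, with each level $\Gamma_d$ totally ordered;
- capacities $c_1,\dots,c_{L-1}$ and a set of *exact* depths.

Given a set $B$ of leaves, run beam search inside $\Gamma$. The candidates at depth $d$ are the members of $\Gamma_d$ that have a surviving parent and a descendant in $B$. The first $c_d$ survive, or all of them if there are fewer. The gadget *accepts* $B$ if every exact depth $d$ has exactly $c_d$ candidates.

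**Lemma 3.** *Suppose $W\ge c_d+2$ for all $d$, and $W-c_d\le2(W-1-c_{d-1})$ for $2\le d<L$. One can construct a REPAIR instance with length $L$, width $W$, $K=1$ and $m=\Lambda$ that is positive exactly when the gadget accepts some set. It has $N\le\max_d|\Gamma_d|+W+L$ and $|T|\le|\Gamma|+L(W+L)$. No catalog returns a new leaf other than $y$.*

*Proof.* List $\Gamma$. Using additional first tokens, also list:

- the prefixes of a new leaf $y$, on a path of their own;
- a tree of *fillers*, with $f_d=W-1-c_d\ge1$ nodes at each depth $1\le d<L$, and one leaf $z$ below a deepest filler;
- for each exact depth $d$, a *threat* at depth $d$, continued by a path to a leaf. The threat is a child of a filler, or of the root if $d=1$.

There is room for the fillers and threats because $f_d+1\le2f_{d-1}$. Let $O$ contain $z$, the threat leaves, and one leaf below each filler with no listed child. Then all fillers and threats are old. Add $\Lambda$ further first tokens, which are unlisted.

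At depth $d<L$, put proper descendants of threats first and fillers next. Then put $\Gamma_d$ in its given order. Insert the prefix of $y$ just after $\Gamma_d$ if $d$ is exact, and just before $\Gamma_d$ otherwise. The threat of depth $d$, if any, comes last. At depth $L$, the order is threat leaves, $y$, $z$. Apply Lemma 2. Then $T$ contains only listed prefixes, which gives the size bounds.

If a threat enters the beam, the first candidate at every later depth descends from a threat, and the output is old. Otherwise all fillers survive and the output is $y$ or $z$. Thus no other new leaf is ever returned. A catalog containing $y$ is a repair exactly when all proper prefixes of $y$ survive and no threat does.

Suppose this survival condition holds before depth $d$. The fillers leave $c_d+1$ places. At a depth that is not exact, these go first to the prefix of $y$ and then to the first $c_d$ gadget candidates. At an exact depth, the prefix of $y$ survives and the threat is pruned precisely when there are $c_d$ gadget candidates. By induction, a catalog containing $y$ is a repair exactly when the gadget accepts its leaves under the original first tokens.

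Finally, if a repair exists, Theorem 1(c) gives one with count at most $\Lambda$. Leaves under the unlisted first tokens pad it to count $\Lambda$ without affecting any listed prefix. ∎

### C.2 Beam width

REPAIR is in NP: guess the $m$ new leaves and simulate the beams inside $T$, as in B.1.

We reduce from Dominating Set, which is NP-complete and is W[2]-complete in the solution size (Downey and Fellows, 1995). Take a graph with vertices $1,\dots,v$ and an integer $k\le v$. Let $L=v+2$, let $\Sigma_1$ be the vertex set, and let the later alphabets be binary.

For each vertex $a$, put the path $a0^i$, $0\le i\le v$, in $\Gamma$. Also include the *spur* $a0^{i-1}1$ whenever $a$ equals or is adjacent to $i$. Use any orders, make all depths exact, and set $c_1=k$ and $c_d=k+1$ for $d\ge2$. Lemma 3 applies with $W=k+3$.

An accepted set occupies exactly $k$ first tokens. Their paths supply at most $k$ candidates at depth $i+1$, so one of them has a spur there and dominates $i$. Conversely, given a dominating set of size $k$, occupy one leaf below the end of each of its paths. For each $i$, also occupy one leaf below one of its spurs at depth $i+1$. This set is accepted. The reduction is polynomial and $W=k+3$, which proves Theorem 3(a).

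For fixed $k$, the instance has $N=O(v)$, and its length and construction time are $O(v^4)$. An algorithm with the first running time in Theorem 3(b), where we may take $\gamma\ge1$ and $\varepsilon<1$, solves $k$-Dominating Set in time $O(v^{(1-\varepsilon)(k+3)+4\gamma})$. For large $k$ this is $O(v^{k-1})$.

Pătraşcu and Williams (2010) prove that an $O(v^{k-\eta})$ algorithm for $k$-Dominating Set, for any $k\ge3$ and $\eta>0$, gives a $2^{(1-\delta)\nu}(\nu+\mu)^{O(1)}$ algorithm for CNF satisfiability with some $\delta>0$. This proves the width half of Theorem 3(b).

### C.3 Identifier length

Fix an integer $b\ge2$ and a CNF formula. Add fewer than $2b^2$ variables so that $\nu=2b^2r$ for an integer $r\ge1$. Put
$$\rho=2^r,\qquad M=\rho^b=2^{\nu/(2b)}.$$
Divide half the variables into $b$ *blocks* of $br$ variables. Divide the other half into $b^2$ *cells* of $r$ variables, indexed by pairs $(i,j)\in\{1,\dots,b\}^2$. Encode assignments to a cell by the integers $0,\dots,\rho-1$. Add the clause $x\vee\neg x$ for a variable $x$ in the first block, and count it in $\mu$.

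**Options.** Create one *slot* for each clause and one for each cell, so there are $\kappa=\mu+b^2$ slots. Their options are as follows.

- A clause has a *block option* $(i,\xi)$ for each assignment $\xi$ to block $i$ that makes one of its literals true.
- A clause has a *cell option* $(C,x)$ for each assignment $x$ to cell $C$ that makes one of its literals true.
- A cell has a *leader option* $(t,x)$ for each $0\le t\le\mu$ and $0\le x<\rho$.

Block options are *light* and the others are *heavy*. A *selection* picks one option per slot. The formula is satisfiable exactly when some selection has agreeing block options for each block and agreeing cell options for each cell. The added clause ensures that every selection has a light option.

**Equations for the cells.** Given a selection, let $(t_C,x_C)$ be the leader option of cell $C$. For $p=0,1,2$, with $0^0=1$, put
$$\Delta_p(C)=\sum_{\text{selected }(C,x)}x^p\;-\;t_C\,x_C^{\,p},$$
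where the sum has one term for each clause that selects an option of $C$. If $\Delta_0(C)=\Delta_1(C)=0$, then $\Delta_2(C)=\sum(x-x_C)^2$.

Number the cells by $\iota(C)\in\{0,\dots,b^2-1\}$, and impose the $b+2$ equations
$$\sum_{j=1}^b(\mu\rho)^{j-1}\Delta_1(i,j)=0\ \ (1\le i\le b),\qquad\sum_C(\mu+1)^{\iota(C)}\Delta_0(C)=0,\qquad\sum_C\Delta_2(C)=0.\tag{3}$$
We have $|\Delta_1|<\mu\rho$ and $|\Delta_0|\le\mu$. Repeated reduction modulo $\mu\rho$ and $\mu+1$ therefore shows that (3) forces every $\Delta_1$ and $\Delta_0$ to vanish. The last equation is then a sum of squares, so the cell options agree. Conversely, if they agree, the leader options can be chosen to satisfy (3).

The left side of equation $e$ is a sum of integers $w_e(\alpha)$, one for each selected heavy option $\alpha$. Each has absolute value below $(\mu+1)^{b^2}M$. Define
$$w_0=0,\qquad w_{b+3}=-\sum_{e=1}^{b+2}w_e,\qquad Q=(b+2)(\mu+1)^{b^2}M.$$
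Then $|w_e(\alpha)|<Q$ for all $e$. For $0\le e\le b+3$, set
$$s_e(\alpha)=\begin{cases}2(b+4-e)Q+w_e(\alpha)&\text{if $\alpha$ is heavy},\\ \max\{b-e,0\}&\text{if $\alpha$ is light}.\end{cases}$$
These numbers are nonnegative and nonincreasing in $e$. Every heavy option has $s_0=U$, where $U=2(b+4)Q$.

**The gadget.** We build one gadget for each $\ell\in\{1,\dots,\mu\}$, the intended number of light options. Put $h=\kappa-\ell$ and $L=b+9$. Take $|\Sigma_1|=\kappa$, and let $|\Sigma_2|$ be the largest number of options in a slot. Take $|\Sigma_3|=b+1$ and $|\Sigma_4|=U$. All later alphabets are binary.

The first four levels of $\Gamma$ are ordered arbitrarily.

- Depth 1 consists of the slots.
- Depth 2 contains *all* children of each slot. They represent its options, and any surplus children are *blanks* with no children in $\Gamma$.
- At depth 3, each heavy option has one child and each light option has $b+1$.
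- At depth 4, the child of a heavy option has $U$ children. Each child of a light option has one.

A *strand of length $e$* is a depth-4 node together with *all* its descendants down to depth $4+e$. Make $s_0(\alpha)$ of the depth-4 nodes below $\alpha$ into strands, so that exactly $s_e(\alpha)$ have length at least $e$ for each $e\le b+3$, and none is longer than $b+3$.

A light option $(i,\xi)$ thus has strands of lengths $0,\dots,b-1$ and one remaining depth-4 node. Continue that node by a single path to depth $L-1$, called its *probe*. Also add all children of the deepest nodes of its strand of length $i-1$. These children have depth $4+i$ and are called its *markers*.

At depth $4+e$, for $1\le e\le b+3$, put the strand nodes first. Next put the probes of options whose block is not $e$. If $e\le b$, finish by going through the assignments $\xi$ to block $e$ in a fixed order. For each $\xi$, list the probes of all options $(e,\xi)$, followed by their markers. Depth $L-1$ contains only probes, in any order.

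The exact depths are $1,2,3,4$ and $L-1$. The capacities are
$$c_1=c_2=\kappa,\qquad c_3=h+(b+1)\ell,\qquad c_{L-1}=\ell,$$
$$c_{4+e}=2(b+4-e)Qh+\bigl(\max\{b-e,0\}+1\bigr)\ell\qquad(0\le e\le b+3).$$
Lemma 3 applies with $W=2\max_dc_d+2$.

**A satisfiable formula gives an accepted set.** Take an agreeing selection that satisfies (3), and let $\ell$ be its number of light options. Occupy one leaf below each depth-4 gadget node under a selected option, following the probe where there is one. Depths 1 to 4 then have exactly the required numbers of candidates.

Suppose only markers have been pruned before depth $4+e$. Since $\sum_\alpha w_e(\alpha)=0$, the strand and probe candidates at that depth number exactly $c_{4+e}$. All selected options of block $e$ have the same $\xi$, so every marker candidate follows all strand and probe candidates. Hence exactly the markers are pruned. All $\ell$ probes reach depth $L-1$, and the set is accepted.

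**An accepted set gives a satisfying assignment.** Exactness at depth 1 makes every slot occupied. Each slot has an occupied child, and all its children belong to $\Gamma$. Exactness at depth 2 therefore leaves exactly one occupied child per slot.

Suppose $h'$ of these children are heavy and $\ell'$ are light, so $h'+\ell'\le\kappa$. Exactness at depths 3 and 4 gives
$$h'+(b+1)\ell'\ge h+(b+1)\ell,\qquad Uh'+(b+1)\ell'\ge Uh+(b+1)\ell .$$
Substitute $\ell'\le\kappa-h'$ and $\ell=\kappa-h$. The first inequality gives $h'\le h$, and the second gives $h'\ge h$ because $U>b+1$. Thus $h'=h$ and $\ell'=\ell$. No blank is used, so we have a selection. Its options have exactly $c_4$ gadget descendants at depth 4, so all of these are occupied and survive.

Exactness at depth $L-1$ forces all $\ell\ge1$ selected probes to survive throughout. Strand nodes precede probes, so every strand candidate survives as well. An occupied prefix of depth below $L$ always has an occupied child. Therefore each selected strand has a survivor at each of its depths, and each selected option $(i,\xi)$ has a marker candidate at depth $4+i$.

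Let $z_e$ be the number of markers that survive at depth $4+e$. Comparing the survivors with $c_{4+e}$ gives
$$\sum_{\alpha\text{ selected, heavy}}w_e(\alpha)+z_e\le0\qquad(1\le e\le b+3).$$
The $w$-terms cancel when these inequalities are added. So every $z_e$ is zero and every inequality is an equality. In particular (3) holds, and the cell options agree.

Suppose two selected block options are $(i,\xi)$ and $(i,\xi')$, with $\xi$ before $\xi'$. A marker candidate of the first precedes the surviving probe of the second, so it survives. This contradicts $z_i=0$. Hence the block options agree, and the formula is satisfiable.

**Running time.** Treat $b$ as a constant and suppress factors polynomial in $\nu+\mu$. There are $O(\rho)$ heavy options, each with $O(M)$ gadget descendants. There are $O(M)$ light options and blanks, each with $O(1)$ gadget descendants. Also $W=O(M)$. Thus $N=O(M^{1+1/b})$, and each of the $\mu$ instances has length and construction time $O(M^2)$.

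Suppose an algorithm has the second running time in Theorem 3(b), again with $\gamma\ge1$ and $\varepsilon<1$. It decides the formula in time $2^{\lambda_b\nu}(\nu+\mu)^{O(1)}$, where
$$\lambda_b=\frac{(2-\varepsilon)(b+9)(1+1/b)+2\gamma}{2b}\ \longrightarrow\ 1-\frac\varepsilon2\qquad(b\to\infty).$$
Fix $b$ large enough that $\lambda_b<1$. This proves the length half of Theorem 3(b). ∎
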